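\documentclass[10pt, conference, compsocconf]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\abs}[1]{\lvert#1\rvert}

\def\E{{\mathbb{E}}}
\def\R{{\mathbb R}}
\def\F{{\mathscr F}}
\def\e{\varepsilon}

\begin{document}
\title{Predictive PAC learnability: an elementary proof by resampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Pestov states that a universally separable uniform Glivenko--Cantelli class with sample complexity $s(\delta,\e)$ is predictively PAC learnable from exchangeable inputs, with sample complexity $s(\delta\e,\e/2)$. We replace de Finetti's theorem, the tail sigma-field and the Berti--Rigo lemma in its proof by one short resampling argument, valid for every learning rule. The original paper identifies the sample complexity of uniform convergence with that of consistent learning. These can differ, so we treat both. When $s$ is the complexity of consistent learning, we obtain the bound $s(\delta\e,\e/2)$ for $\delta\e\leq 1/8$, and the bound $s(\delta/8,\e/2)$ throughout. When $s$ is only the complexity of uniform convergence, we prove the theorem with the bound $s(\delta\e/27,\e/27)$, which falls short of the printed constants.
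\end{abstract}

\section{Introduction}

The basic guarantees of statistical learning \cite{VC,BEHW} concern independent inputs with a common law. A weaker assumption is that the sequence $X_1,X_2,\ldots$ is {\em exchangeable}: any $k$ terms with distinct indices are distributed as $X_1,\ldots,X_k$. Such a sequence may repeat a single random point forever, so a learner cannot expect to recover the target function on the whole domain. It can still try to predict the next label.

Building on the predictive Glivenko--Cantelli theorem of Berti and Rigo \cite{BR}, Pestov \cite{pestov} proposed to judge a hypothesis by its expected error at $X_{n+1}$, conditionally on $X_1,\ldots,X_n$. His main result (\cite{pestov}, Theorem 4.2) says that a non-trivial universally separable uniform Glivenko--Cantelli class with sample complexity $s(\delta,\e)$ is learnable in this sense from $s(\delta\e,\e/2)$ examples. The proof constructs a rule by a measurable selection theorem, and bounds its error given the tail sigma-field by de Finetti's theorem and the exchangeable law of large numbers. It then returns to the observed sample through a lemma drawn from \cite{BR}. We know of no other proof. The short argument of Shalizi and Kontorovich \cite{SK} concerns a different error, conditioned on the mixture component instead of the sample.

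We use none of these tools. A large predictive error is detected by the expectation of one bounded function of $n+1$ inputs. That expectation hardly changes if the inputs are redrawn with replacement from a long initial segment of the sequence, and given the segment, the redrawn inputs are i.i.d. This is the entire passage from independent to exchangeable data (Lemma \ref{l:resample}).

The constants need a word of explanation. Uniform convergence for $\F$ bounds the mean of the signed difference between hypothesis and target, which is what Eq.~(5) of \cite{pestov} records. The rest of that proof uses the same bound for the mean absolute difference. This agrees with the assertion in Section II of \cite{pestov} that consistent rules inherit the sample complexity of uniform convergence, but the assertion fails in general (Example \ref{ex}). Also, the last step of the proof adds two errors of size $2\e$ and records the sum as $2\e$. We therefore distinguish two readings of the theorem.

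\begin{itemize}
\item If $s$ bounds the error of the hypotheses that fit the sample, as it does in the application to VC classes in \cite{pestov}, we prove the printed bound $s(\delta\e,\e/2)$ for $\delta\e\leq 1/8$ (Theorem \ref{th:main}). The bound for VC classes follows unchanged, for all $\delta$ and $\e$.
\item Under the printed hypotheses alone, we prove the printed conclusion with $s(\delta\e/27,\e/27)$ in place of $s(\delta\e,\e/2)$ (Theorem \ref{th:gc}). In this reading we neither prove nor disprove the original constants.
\end{itemize}

The comparison of sampling with and without replacement is the device behind the finite de Finetti theorem of Diaconis and Freedman \cite{DF}. Cutting the error at a threshold and applying Markov's inequality is already in \cite{pestov}, and the function $(t-a)_+$ is used to carry tail bounds through conditional expectations by Panchenko \cite{panchenko}. Mixing a measure with a point mass, as in Lemma \ref{l:double}, is familiar from lower bounds in PAC learning \cite{EHKV}.

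\section{Setting for learnability}

Let $\Omega$ be a standard Borel space and $\F$ a class of Borel functions $\Omega\to[0,1]$. Throughout, $\delta,\e\in(0,1]$ and $n\geq 1$. We write $\mu g=\int g\,d\mu$ and $t_+=\max\{t,0\}$, and $\mu_n$ is the empirical measure of a sample $\sigma\in\Omega^n$. Our proofs use i.i.d. estimates only for $\mu$ in the set $P_0(\Omega)$ of {\em finitely supported} probability measures, so suprema over $\F$ raise no questions of measurability.

A {\em learning rule} $\mathcal L$ assigns a function $\Omega\to[0,1]$ to each labelled sample. For a target $f\in\F$ put
\[h_\sigma={\mathcal L}(f\upharpoonright\sigma),\qquad R_\mu(\sigma)=\mu\abs{h_\sigma-f}.\]
We require $(\sigma,x)\mapsto h_\sigma(x)$ to be measurable, so that predictions are random variables. The rule is {\em PAC} with sample complexity $s$ if $\mu^{\otimes n}\{R_\mu>\e\}\leq\delta$ for all $f$, all $\mu$ and all $n\geq s(\delta,\e)$.

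The class is {\em uniform Glivenko--Cantelli} with sample complexity $s$ if, for all $n\geq s(\delta,\e)$,
\[\sup_\mu\ \mu^{\otimes n}\Big\{\sup_{g\in\F}\abs{\mu g-\mu_ng}\geq\e\Big\}<\delta.\]
It is {\em universally separable} if each of its members is the pointwise limit of a sequence from a fixed countable subclass $\F'$.

Fix tolerances $\tau_n\geq 0$. Given $n$ and $f$, say that $g$ {\em fits} a list of points if $\abs{g-f}\leq\tau_n$ at each of them. A {\em fitting rule} always returns a member of $\F$ that fits the sample. For $\tau_n=0$ these are the {\em consistent} rules with values in $\F$.

If $\F$ is universally separable and all $\tau_n>0$, there is an explicit fitting rule: enumerate $\F'$ and return its first member that is within $\tau_n$ of all the labels. Such a member exists whenever the labels come from $\F$; on other samples return a fixed member. The chosen index is a Borel function of the labelled sample, so no selection theorem is needed. For a concept class and $\tau_n<1$, this rule is consistent.

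For fixed $n$ and $f$, define
\begin{multline*}
b(a)=\sup_{\mu\in P_0(\Omega)}\mu^{\otimes n}\{\sigma\colon \mbox{some $g\in\F$ fits $\sigma$}\\
\mbox{and has }\mu\abs{g-f}>a\}.
\end{multline*}
Call $s$ a {\em fitting complexity} of $\F$ if $b(\e)\leq\delta$ for all $f\in\F$ and $n\geq s(\delta,\e)$. This holds if fitting rules exist and all of them are PAC with sample complexity $s$. Indeed, given $f$ and $\mu\in P_0(\Omega)$, one can alter a rule on finitely many samples so that it returns a fitting $g$ with $\mu\abs{g-f}>\e$ whenever there is one.

\begin{example}
\label{ex}
A Glivenko--Cantelli complexity need not be a fitting complexity. Let $\Omega=\{x,y\}$ and $\F=\{f,g\}$, where $f(x)=1$, $g(x)=0$ and $f(y)=g(y)=1/2$. Empirical means never err by more than $1/2$, so uniform convergence holds with $s(\delta,0.6)=1$ for every $\delta$. But if $\mu\{x\}=2/3$, a one-point sample equals $y$ with probability $1/3$. Then $g$ fits it, although $\mu\abs{g-f}=2/3>0.6$.
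\end{example}

The next lemma serves only to sharpen the sample complexity.

\begin{lemma}
\label{l:double}
For every $a>0$ one has $b(2a)\leq 4b(a)^2$.
\end{lemma}

\begin{IEEEproof}
Fix $\mu\in P_0(\Omega)$ and the first sample point $x$. Call a list of points {\em bad} if some $g\in\F$ with $\mu\abs{g-f}>2a$ fits both $x$ and the list. Let $p_k$ be the probability that $k$ independent draws from $\mu$ form a bad list. Sublists of bad lists are bad, so $p_{j+k}\leq p_jp_k$. Hence, for $0\leq k\leq n-1$,
\[\sqrt{p_{n-1}}\leq\tfrac12(p_k+p_{n-1-k}).\]
Let $K$ be binomial with parameters $n-1$ and $1/2$. Since $K$ and $n-1-K$ have the same law, $\sqrt{p_{n-1}}\leq\E\,p_K$.

Now generate $n$ points, letting a fair coin decide for each whether to take $x$ or to draw from $\mu$. They are i.i.d. with a law $\nu\in P_0(\Omega)$ satisfying $\nu\geq\mu/2$. With probability $\frac12\E\,p_K$, the first coin selects $x$ and the points drawn from $\mu$ form a bad list. In that case some $g$ with $\nu\abs{g-f}>a$ fits all $n$ points. Thus $\E\,p_K\leq 2b(a)$, and $p_{n-1}\leq 4b(a)^2$. Average over $x$ and take the supremum over $\mu$.
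\end{IEEEproof}

\section{Exchangeable variables and resampling}

Let $X_1,X_2,\ldots$ be exchangeable with values in $\Omega$, and let $\sigma=(X_1,\ldots,X_n)$. The {\em predictive error} of a rule on a target $f$ is
\[Z=\E\big(\abs{h_\sigma-f}(X_{n+1})\mid X_1,\ldots,X_n\big).\]
Exchangeability enters our proofs only through the following lemma.

\begin{lemma}
\label{l:resample}
Fix any rule, a target $f$, a sample size $n$, and $0\leq a<\e$. If
\begin{equation}
\label{eq:hyp}
\E_{\mu^{\otimes n}}(R_\mu-a)_+\leq\delta(\e-a)\quad\mbox{for all }\mu\in P_0(\Omega),
\end{equation}
then $P\{Z>\e\}<\delta$ for every exchangeable sequence.
\end{lemma}

\begin{IEEEproof}
Write the event $\{Z>\e\}$ as $\{\sigma\in B\}$ with $B\subseteq\Omega^n$ measurable, and define a bounded function on $\Omega^{n+1}$ by
\[\psi(\sigma,x)=I_B(\sigma)\big(\abs{h_\sigma-f}(x)-a\big).\]
Integrating first in $x$ and using (\ref{eq:hyp}), we see that $\psi$ has mean at most $\delta(\e-a)$ under $\mu^{\otimes(n+1)}$, for every $\mu\in P_0(\Omega)$.

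Choose $J_1,\ldots,J_{n+1}$ uniformly in $\{1,\ldots,N\}$, independently of each other and of the sequence. Given $X_1,\ldots,X_N$, the points $X_{J_i}$ are i.i.d. with a finitely supported law. Therefore
\[\E\,\psi(X_{J_1},\ldots,X_{J_{n+1}})\leq\delta(\e-a).\]
The indices are distinct with probability tending to $1$ as $N\to\infty$. Given that they are, the points are distributed as $X_1,\ldots,X_{n+1}$. In the limit we get
\[\E\big(I_{\{Z>\e\}}(Z-a)\big)=\E\,\psi(X_1,\ldots,X_{n+1})\leq\delta(\e-a).\]
Unless $P\{Z>\e\}=0$, the left side strictly exceeds $(\e-a)P\{Z>\e\}$.
\end{IEEEproof}

\section{Predictive PAC learnability}

\begin{definition}[\cite{pestov}]
A rule is {\em predictively PAC} with sample complexity $s$ if $P\{Z>\e\}<\delta$ for every target in $\F$, every exchangeable sequence and every $n\geq s(\delta,\e)$. A class that admits such a rule is {\em predictively PAC learnable}.
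\end{definition}

Take $a=\e/2$ in Lemma \ref{l:resample}. Since $(R_\mu-a)_+\leq I_{\{R_\mu>a\}}$, {\em every PAC rule with sample complexity $s$ is predictively PAC with sample complexity $s(\delta\e/2,\e/2)$.} This already proves the statement in the abstract of \cite{pestov}, without separability. Lemma \ref{l:double} removes the extra factor $1/2$.

\begin{theorem}
\label{th:main}
Let $s$ be a fitting complexity of $\F$. Then every fitting rule is predictively PAC with sample complexity
\[s\big(\min\{\delta\e,1/8\},\,\e/2\big).\]
In particular, $\F$ is predictively PAC learnable with this complexity if it admits a consistent rule with values in $\F$, or if it is universally separable and the tolerances are positive.
\end{theorem}

\begin{IEEEproof}
For $n$ at least as large as stated, $\beta=b(\e/2)$ is at most $\min\{\delta\e,1/8\}$. By Lemma \ref{l:double}, $b(\e)\leq\beta/2$. As $R_\mu\leq 1$,
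\[(R_\mu-\e/2)_+\leq\frac\e2\,I_{\{R_\mu>\e/2\}}+(1-\e)\,I_{\{R_\mu>\e\}}.\]
For $\mu\in P_0(\Omega)$ the right side has expectation at most
\[\frac{\e\beta}2+\frac{(1-\e)\beta}2=\frac\beta2\leq\frac{\delta\e}2.\]
Apply Lemma \ref{l:resample} with $a=\e/2$.
\end{IEEEproof}

\begin{remark}
\label{r:eight}
The sample size $s(\delta/8,\e/2)$ also suffices. Put $a=\e/2$ and $b_k=b(2^ka)$, so that $b_0\leq\delta/8$. Lemma \ref{l:double} gives $b_1\leq b_0/2\leq 1/16$, and then $b_{k+1}\leq b_k/4$ for $k\geq 1$. Hence
\[\E(R_\mu-a)_+\leq\sum_{k\geq 0}2^ka\,b_k\leq 3ab_0\leq\delta(\e-a),\]
and Lemma \ref{l:resample} applies again.
\end{remark}

If only uniform convergence is assumed, one must also pass from signed to absolute differences. This step, absent from \cite{pestov}, concerns i.i.d. inputs alone. We use the classical contraction principle (\cite{LT}, proof of Theorem 4.12; \cite{BLM}, Theorem 11.6). For bounded $T\subseteq\R^n$, convex nondecreasing $\Phi\colon\R\to[0,\infty)$ and independent fair signs $r_i$, it gives
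\begin{equation}
\label{eq:contr}
\E\,\Phi\Big(\sup_{t\in T}\sum_i r_i\abs{t_i}\Big)\leq\E\,\Phi\Big(\sup_{t\in T}\sum_i r_it_i\Big).
\end{equation}

\begin{theorem}
\label{th:gc}
A universally separable uniform Glivenko--Cantelli class with sample complexity $s$ is predictively PAC learnable with sample complexity $s(\delta\e/27,\e/27)$. Every consistent rule with values in the class also achieves this bound.
\end{theorem}

\begin{IEEEproof}
If all members of $\F$ are constant, the first label determines the target. Otherwise choose $f_0\in\F$ and $x,y$ with $c=\abs{f_0(x)-f_0(y)}>0$. Take any fitting rule for the tolerances $\tau_n=c/(2n)$.

Put $\eta=\e/27$ and let $n\geq s(\delta\eta,\eta)$. Under the measure with mass $1/(2n)$ at $y$ and the rest at $x$, the empirical mean of $f_0$ always errs by at least $\tau_n$. Hence $\tau_n<\eta$.

Fix $f\in\F$ and $\mu\in P_0(\Omega)$, and let $\sigma=(Y_1,\ldots,Y_n)$ be i.i.d. with law $\mu$. Let $V$ consist of the centred functions $g-f-\mu(g-f)$, $g\in\F$, and put
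\[D=\sup_{g\in\F}\abs{\mu g-\mu_ng},\qquad G=\sup_{v\in V}\big(\mu\abs v-\mu_n\abs v\big).\]
Since $D\leq 1$, the hypothesis gives $\E(D-\eta)_+\leq\delta\eta$. With $\Phi(t)=(t-8\eta)_+$,
\begin{align*}
\E\,\Phi(G)&\leq\E\,\Phi\Big(\frac2n\sup_{v\in V}\sum_i r_i\abs{v(Y_i)}\Big)\\
&\leq\E\,\Phi\Big(\frac2n\sup_{v\in V}\sum_i r_iv(Y_i)\Big)\\
&\leq\E\,\Phi\Big(4\sup_{v\in V}\abs{\mu_nv}\Big)\leq\E\,\Phi(8D)\leq 8\delta\eta.
\end{align*}
The second inequality is (\ref{eq:contr}). The first and third are the usual symmetrization inequalities (cf. \cite{LT}, Lemma 6.3). For the first, replace $\mu$ by the empirical measure of an independent sample using Jensen's inequality, attach signs to the symmetric differences, and separate the two samples by convexity. For the third, fix the signs and split the sum into two parts accordingly. As $\mu v=0$, each part is, up to sign, a conditional expectation of $\sum_iv(Y_i)$, so convexity and Jensen's inequality apply.

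For $u=h_\sigma-f$ we have $\mu_n\abs u\leq\eta$, and so $\abs{\mu u}\leq\eta+2D$. Since $u-\mu u\in V$,
\begin{align*}
R_\mu&\leq\abs{\mu u}+\mu_n\abs{u-\mu u}+G\\
&\leq 2\abs{\mu u}+\eta+G\leq 3\eta+4D+G.
\end{align*}
Consequently,
\[\E(R_\mu-15\eta)_+\leq 4\,\E(D-\eta)_++\E\,\Phi(G)\leq 12\delta\eta.\]
As $12\eta=\e-15\eta$, Lemma \ref{l:resample} applies with $a=15\eta$.
\end{IEEEproof}

For concept classes we recover Corollary 4.4 of \cite{pestov} with its original constants.

\begin{corollary}
A universally separable concept class of VC-dimension $d$, $1\leq d<\infty$, admits a consistent rule with values in the class. Every such rule is predictively PAC with sample complexity
\[\max\left\{\frac{16d}{\e}\lg\frac{16e}{\e},\ \frac8\e\lg\frac2\delta+\frac8\e\lg\frac1\e\right\}.\]
\end{corollary}

\begin{IEEEproof}
A rule was constructed in Section II. By the classical bound for consistent hypotheses (\cite{BEHW}, Theorem 2.1, which has $13$ in place of $8e$), the function
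\[s(\delta,\e)=\max\left\{\frac{8d}\e\lg\frac{8e}\e,\ \frac4\e\lg\frac2\delta\right\}\]
is a fitting complexity for zero tolerances. Apply Theorem \ref{th:main}. If $\delta\e>1/8$, the second term of the resulting maximum is $32/\e$, which is smaller than the first.
\end{IEEEproof}

\section{Conclusion}

To predict from exchangeable inputs it is enough to learn from i.i.d. inputs with finitely supported laws, and the proof needs no representation of the input process.

This bears on the three questions that close \cite{pestov}. For a fitting complexity, the factor $\e$ in the confidence parameter can be replaced by a constant (Remark \ref{r:eight}), although the accuracy is still halved. Universal separability is needed only to produce a measurable fitting rule. Finally, every measurable consistent rule with values in the class is predictively PAC (Theorem \ref{th:gc}).

We leave two numerical questions open. Can the bound in Theorem \ref{th:gc} be lowered to $s(\delta\e,\e/2)$, perhaps by a rule with values outside $\F$? Can the cutoff $1/8$ be removed from Theorem \ref{th:main}?

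\end{document}
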